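\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}

\title{Global minima and second order conditions in optimal control of semilinear equations: a sharp threshold for $C^1$--power nonlinearities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study distributed tracking problems with a Tikhonov term for the equation $-\Delta y+\phi(y)=u$ on convex polygons and polyhedra, with zero strictly between the control bounds. For $\phi(s)=|s|^{q-2}s$ the global optimality criterion of Ahmad Ali, Deckelnick and Hinze requires $q\ge3$. We show that the threshold within the $C^1$--range $q>2$ is $q=5/2$. For $q>5/2$ the singular term in the second variation is integrable at every stationary point, with no hypothesis on the zero set of the state and also under state constraints. This gives criteria for global optimality and sufficient second order conditions. Without state constraints it also gives no--gap conditions, uniqueness for small desired states and, under quadratic growth, a finite element error estimate. For $2<q\le5/2$, arbitrarily small continuous desired states can have more than one global minimum. The main tool is a bound for $\int|\Delta y|\,|y|^{-\sigma}$, $\sigma<1/2$, in terms of the total variation of $\Delta^2y$.
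\end{abstract}

\section{Introduction and problem setting}

Throughout, $\Omega$ is a bounded convex polygon or polyhedron in $\mathbb R^d$, $d=2,3$, and $\phi\in C^1(\mathbb R)$ satisfies $\phi(0)=0$ and $\phi'\ge0$. We write $Y:=H^2(\Omega)\cap H^1_0(\Omega)$ and use $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and the inner product of $L^2(\Omega)$. For $u\in L^2(\Omega)$ let $y=\mathcal G(u)\in Y$ be the solution of
\[
-\Delta y+\phi(y)=u\ \mbox{ in }\Omega,\qquad y=0\ \mbox{ on }\partial\Omega .
\]
Given $y_0\in L^2(\Omega)$ and $\alpha>0$, we are concerned with the problem
\[
(\mathbb P)\qquad
\begin{array}{l}
\displaystyle\min_{u\in U_{ad}}J(u):=\frac12\|y-y_0\|^2+\frac\alpha2\|u\|^2\\[2mm]
\mbox{subject to } y=\mathcal G(u),\quad y_a\le y\le y_b\mbox{ in }K .
\end{array}
\]
The set $K\subset\bar\Omega$ is compact and may be empty, $y_a<y_b$ are continuous, and $U_{ad}:=\{u\in L^2(\Omega):u_a\le u\le u_b\mbox{ a.e.}\}$ with constants
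\begin{equation}\label{bounds}
-\infty\le u_a<0<u_b\le\infty .
\end{equation}
A feasible control $\bar u$ with state $\bar y$ is called \emph{stationary} if there are $\bar p\in L^2(\Omega)$ and a measure $\bar\mu\in\mathcal M(K)$ such that
\begin{align}
&(\bar p,-\Delta\psi+\phi'(\bar y)\psi)=(\bar y-y_0,\psi)+\int_K\psi\,d\bar\mu&&\forall\,\psi\in Y,\label{adj}\\
&(\bar p+\alpha\bar u,u-\bar u)\ge0&&\forall\,u\in U_{ad},\label{viu}\\
&\int_K(z-\bar y)\,d\bar\mu\le0&&\forall\,z\in C^0(K),\ y_a\le z\le y_b.\label{vimu}
\end{align}
Local minima are stationary under a constraint qualification \cite{Cas}. If $K=\emptyset$, no qualification is needed, $\bar p\in Y$, and a global minimum exists.

Since $(\mathbb P)$ need not be convex, one wants to know when a stationary control is a local or a global minimum. Ahmad Ali, Deckelnick and Hinze \cite{ADH1} found a criterion for global optimality which applies to
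\[
\phi_q(s):=|s|^{q-2}s
\]
for $q>3$. In response to a question of Leugering on the friction term in gas pipes, they then reached $q=3$.

\begin{Theorem}[{\cite[Theorem 2.5]{ADH2}} for $\phi_3$]\label{old}
Let $\phi=\phi_3$, and let $1<s<\infty$ if $d=2$ and $\frac32\le s<3$ if $d=3$. There is an explicit $\eta(\alpha,s,d)>0$ such that a stationary control with $\|\bar p\|_{L^s}<\eta(\alpha,s,d)$ is the unique global minimum of $(\mathbb P)$.
\end{Theorem}

The norm criteria of \cite{ADH2} need a locally Lipschitz derivative $\phi'$. They leave out the $C^1$--powers $2<q<3$, among them the friction laws of Blasius ($q=2.75$) and Hazen--Williams ($q\approx2.85$). The obstruction is the term $\bar p\,\phi''(\bar y)$ in the second variation. It is singular on the zero set of $\bar y$, about which nothing is known in advance. Indeed, for $2<q<3$ no Lebesgue norm of $\bar p$ certifies even local optimality, see Example~\ref{ex1}. Nevertheless the theory does not end at $q=3$.

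\begin{Theorem}\label{main}
Let $\phi=\phi_q$ with $q>2$, let $K=\emptyset$, and fix $\Omega$, $\alpha>0$ and bounds satisfying \eqref{bounds}. The following are equivalent.
\begin{itemize}
\item[(i)] $q>\frac52$.
\item[(ii)] There is $\eta>0$ such that, for every $y_0$, each stationary control with $\|\Delta\bar p\|_{L^1}\le\eta$ is a global minimum.
\item[(iii)] There is $\delta>0$ such that $(\mathbb P)$ has exactly one global minimum whenever $\|y_0\|\le\delta$.
\item[(iv)] For every $y_0$, the functional $J$ has a second order Taylor expansion in $L^2(\Omega)$ at each stationary control.
\end{itemize}
\end{Theorem}

The mechanism is as follows. Where the control bounds are inactive we have $\bar p=\alpha(\Delta\bar y-\phi(\bar y))$, so that $\bar p$ is small wherever $\bar y$ vanishes to high order. Theorem~\ref{weighted} makes this quantitative for all states at once. The critical profile is $\bar y=x_1^2$, for which $|\Delta\bar y|\,|\bar y|^{q-3}$ is locally integrable exactly if $q>\frac52$.

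The positive results are not confined to powers. We fix $0<\sigma<\frac12$ and use one of the following conditions.
\begin{itemize}
\item[(A)] $\phi\in C^2(\mathbb R\setminus\{0\})$, and for every $L$ there is $M_L>0$ with $|\phi''(s)|\le M_L|s|^{-\sigma}$ for $0<|s|\le L$.
\item[(B)] $\phi'$ is locally H\"older continuous with exponent $1-\sigma$, and $\phi$ is concave on $(-\infty,0]$ and convex on $[0,\infty)$.
\end{itemize}
Condition (A) holds for all $\phi\in C^2(\mathbb R)$ and, with a suitable $\sigma$, for $\phi_q$ and $\max(s,0)^{q-1}$ if $q>\frac52$. Under (B), $\phi''$ may be a singular measure; for instance, $\phi'(s)$ may be the Cantor function of $\min(|s|,1)$.

Under (A) or (B) we prove (iii), as well as a version of (ii) that allows state constraints. Under (A) we also obtain a global criterion with an explicit constant, sufficient second order conditions and, for $K=\emptyset$, the matching necessary conditions and an error estimate. We do not treat nonlinearities that depend on $x$, and it is essential that the control acts on all of $\Omega$.

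Let us relate this to earlier work. Second order conditions for $C^2$--nonlinearities are developed in \cite{CRT} and surveyed in \cite{CT}; recent contributions include \cite{FJ,Vex}. For nonsmooth equations, Nhu \cite{Nhu} and Clason, Nhu and R\"osch \cite{CNR} derive no--gap conditions under structural hypotheses on the state near the level where smoothness fails. No such hypothesis is made here. First order conditions for $\phi_q$ with $1<q<2$ are due to Christof \cite{Chr}. Uniqueness for small desired states is known for smooth nonlinearities \cite{PZ}. Examples of nonuniqueness are given in \cite{CH,Pig}, where the data are not required to be small. Error estimates based on the criterion of \cite{ADH1} are proved in \cite{ADH3}.

Theorem~\ref{weighted} is a weighted sublevel set estimate. A lower bound on $\Delta y$ alone gives no uniform estimate for the sets $\{|y|\le\varepsilon\}$, see \cite[Proposition 5.2]{CCW}. Estimates for $\Delta y\ge1$ with constants depending on $y$ are discussed in \cite{Gre,Ste}. In our setting $\Delta y$ may vanish, change sign and be unbounded. We combine van der Corput's one--dimensional argument with a count of oscillations, in the spirit of results on the regularity of roots of functions \cite{GG}.

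In \S~\ref{sec:est} we prove the weighted estimate, and in \S~\ref{sec:opt} we derive the optimality conditions. The discretization is the subject of \S~\ref{sec:fem}. The counterexamples in \S~\ref{sec:ex} complete the proof of Theorem~\ref{main}.

\section{A weighted estimate for the Laplacian}\label{sec:est}

Let $X$ be the space of those $z\in L^2(\Omega)$ for which a finite signed measure on $\Omega$, denoted by $\Delta z$, satisfies
\[
(z,\Delta\psi)=\int_\Omega\psi\,d(\Delta z)\qquad\forall\,\psi\in Y .
\]
We put $\|z\|_X:=|\Delta z|(\Omega)$. Then $Y\subset X$, and $\|z\|\le C\|z\|_X$ because $Y\hookrightarrow C^0(\bar\Omega)$. A \emph{weight} is a Borel function $\omega:\mathbb R\to[0,\infty)$ with
\[
[\omega]:=\sup_I|I|^{\sigma-1}\int_I\omega\,ds<\infty ,
\]
where $I$ runs through the bounded intervals. The main example is
\[
\omega_0(s):=|s|^{-\sigma}\ (s\ne0),\quad\omega_0(0):=0,\qquad[\omega_0]=c_\sigma:=\frac{2^\sigma}{1-\sigma}.
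\]
For a given centre $x_0\in\mathbb R^d$ we abbreviate $\Omega_\ell:=\Omega\cap B_\ell(x_0)$.

\begin{Theorem}\label{weighted}
Let $0<\sigma<\frac12$. There is $C=C(\Omega,\sigma)$ such that for all $y\in Y$ with $\Delta y\in X$, all weights $\omega$, all $x_0$ and all $\ell>0$
\begin{equation}\label{west}
\int_{\Omega_\ell}|\Delta y|\,\omega(y)\,dx\le C[\omega]\,\ell^{d-2}\Bigl(\ell^{2-\frac d2}\|D^2y\|_{L^2(\Omega_{2\ell})}+\ell^{4-d}|\Delta^2y|(\Omega_{2\ell})\Bigr)^{1-\sigma}.
\end{equation}
In particular,
\begin{equation}\label{wglob}
\int_{\{y\ne0\}}|\Delta y|\,|y|^{-\sigma}\,dx\le C\|\Delta y\|_X^{1-\sigma}.
\end{equation}
\end{Theorem}

We first consider an interval and then a ball.

\begin{Lemma}\label{oned}
Let $T$ be a bounded interval and $f\in C^2(T)$ with $|f''|\ge\lambda>0$. Then
\[
\int_T\omega(f)\,dt\le C(\sigma)[\omega]\,\lambda^{-\sigma}|T|^{1-2\sigma}.
\]
\end{Lemma}

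\begin{proof}
The function $f'$ is strictly monotone. For $j\in\mathbb Z$ the set $\{2^j\le|f'|<2^{j+1}\}$ therefore consists of at most two intervals, each of length at most $l_j:=\min(|T|,2^j/\lambda)$. Each of them is mapped by $f$ monotonically onto an interval of length at most $2^{j+1}l_j$. A change of variables gives
\begin{align*}
\int_T\omega(f)\,dt&\le2[\omega]\sum_j2^{-j}(2^{j+1}l_j)^{1-\sigma}\\
&\le4[\omega]\Bigl(\lambda^{\sigma-1}\sum_{2^j\le\lambda|T|}2^{j(1-2\sigma)}+|T|^{1-\sigma}\sum_{2^j>\lambda|T|}2^{-j\sigma}\Bigr).
\end{align*}
Summing the two geometric series yields the claim.
\end{proof}

\begin{Lemma}\label{ball}
Let $y\in H^2(B_1)$, and suppose that $\nu:=\Delta^2y$ is a finite measure in $B_1$. Then
\[
\int_{B_{1/4}}|\Delta y|\,\omega(y)\,dx\le C(\sigma)[\omega]N^{1-\sigma},\qquad N:=\|D^2y\|_{L^2(B_1)}+|\nu|(B_1).
\]
\end{Lemma}

\begin{proof}
The weight $s\mapsto N^\sigma\omega(Ns)$ has the same seminorm as $\omega$, so we may assume that $N=[\omega]=1$. Let $I:=(-\frac14,\frac14)$ and $D:=I^d$, so that $B_{1/4}\subset D\subset B_{1/2}$. As all coordinates play the same role, it suffices to bound $\int_D|g|\,\omega(y)\,dx$ for $g:=\partial_1^2y$.

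\emph{Step 1: a decomposition.} We claim that $\|g\|_{W^{1,1}(D)}\le C$, and that for $0<\lambda\le1$ we can write $g=g_\lambda+e_\lambda$ with $g_\lambda$ smooth and
\begin{equation}\label{dec}
\|\partial_1e_\lambda\|_{L^1(D)}\le C\lambda,\qquad\|\partial_1^2g_\lambda\|_{L^1(D)}\le C\log(2/\lambda).
\end{equation}
Let $\Gamma$ be the fundamental solution of $\Delta^2$, that is $\frac1{8\pi}|x|^2\log|x|$ for $d=2$ and $-\frac1{8\pi}|x|$ for $d=3$. The kernel $\Phi:=\partial_1^2\Gamma$ belongs to $W^{1,1}_{loc}$ and satisfies $|\nabla\Phi|\le C|x|^{1-d}$ and $|D^2\Phi|\le C|x|^{-d}$. The function $b:=g-\Phi*\nu$ is biharmonic in $B_1$ with $\|b\|_{L^1(B_1)}\le C$. Interior estimates give $\|b\|_{C^2(\bar D)}\le C$, and the $W^{1,1}$--bound follows.

Choose $\chi\in C_0^\infty(B_1)$ with $\chi=1$ in $B_{1/2}$, and set
\[
\Phi_\lambda(x):=\chi(x/\lambda)\bigl(\Phi(x)-\Phi(\lambda,0,\dots,0)\bigr).
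\]
For $\lambda/2\le|x|\le\lambda$ the last bracket is bounded by $C\lambda^{2-d}$. Hence $\|\nabla\Phi_\lambda\|_{L^1}\le C\lambda$. Moreover, $\Phi-\Phi_\lambda$ is smooth, is constant in $B_{\lambda/2}$, and has second derivatives bounded by $C|x|^{-d}$. Thus \eqref{dec} holds for $e_\lambda:=\Phi_\lambda*\nu$ and $g_\lambda:=b+(\Phi-\Phi_\lambda)*\nu$.

\emph{Step 2: restriction to lines.} From now on $\lambda$ runs through $2^{\mathbb Z}$. For almost every $x'\in I^{d-1}$ the function $f:=y(\cdot,x')$ is of class $C^2$, its second derivative $g(\cdot,x')$ is absolutely continuous, and the above decompositions hold on $I$. We fix such an $x'$ and suppress it.

Let $n_\lambda$ be the number of components of $\{t\in I:|g(t)|>\lambda\}$ that contain a point with $|g|>2\lambda$. These components $T$ cover $\{2\lambda<|g|\le4\lambda\}$, and $\sum_T|T|^{1-2\sigma}\le n_\lambda^{2\sigma}$ by H\"older's inequality. Lemma~\ref{oned} therefore gives
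\begin{equation}\label{line}
\int_I|g|\,\omega(f)\,dt\le C\sum_\lambda\lambda^{1-\sigma}n_\lambda^{2\sigma}.
\end{equation}
At most two of the components reach $\partial I$. If $T=(t_1,t_2)$ is any other one, then up to a change of sign $g(t_1)=g(t_2)=\lambda$ and $g(t_0)>2\lambda$ for some $t_0\in T$.

\emph{Step 3: the levels $\lambda>1$.} Put $A:=\sup_I|g|+\int_I|g'|\,dt$. If $A\le2\lambda$, then $n_\lambda=0$. Otherwise $n_\lambda\le2+A/(2\lambda)\le2A/\lambda$. Since $n_\lambda^{2\sigma}\le n_\lambda$, these levels contribute at most $CA$ to \eqref{line}. By Step 1, $\int A\,dx'\le C$.

\emph{Step 4: the levels $\lambda\le1$.} The number of components with $\int_T|e_\lambda'|\,dt\ge\lambda/2$ is at most $\frac2\lambda\int_I|e_\lambda'|\,dt$. For each remaining interior component we have $g_\lambda(t_0)-g_\lambda(t_i)\ge\lambda/2$, $i=1,2$. The mean value theorem on $(t_1,t_0)$ and $(t_0,t_2)$ then shows that
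\[
1\le\Bigl(\frac{|T|}\lambda\int_T|g_\lambda''|\,dt\Bigr)^{1/2}.
\]
We sum over these components and use the Cauchy--Schwarz inequality to obtain
\[
n_\lambda\le\tilde n_\lambda:=2+\frac2\lambda\int_I|e_\lambda'|\,dt+\Bigl(\frac1\lambda\int_I|g_\lambda''|\,dt\Bigr)^{1/2}.
\]
By \eqref{dec}, $\int\tilde n_\lambda\,dx'\le C(\lambda^{-1}\log(2/\lambda))^{1/2}$. As $2\sigma<1$, Jensen's inequality gives
\[
\sum_{\lambda\le1}\lambda^{1-\sigma}\int\tilde n_\lambda^{2\sigma}\,dx'\le C\sum_{\lambda\le1}\lambda^{1-2\sigma}\bigl(\log(2/\lambda)\bigr)^\sigma<\infty .
\]
Integrating \eqref{line} with respect to $x'$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{weighted}]
Let $E$ be the union of the vertices ($d=2$) or the edges ($d=3$) of $\Omega$. Suppose that a ball $B_s(x)$, $x\in\Omega$, meets two different closed $(d-1)$--dimensional faces $F,F'$. Then $\operatorname{dist}(x,E)\le C(\Omega)s$. This is clear if the faces are disjoint, since $s$ is then bounded from below. Otherwise it follows from $F\cap F'\subset E$ and the bound $\operatorname{dist}(x,F\cap F')\le C(\operatorname{dist}(x,F)+\operatorname{dist}(x,F'))$ for intersecting convex polytopes. Hence there is $c_0\in(0,\frac12]$ such that, with
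\[
\varrho(x):=c_0\min(\operatorname{dist}(x,E),\ell),
\]
each ball $B=B_{\varrho(x)}(x)$, $x\in\Omega$, meets at most one face.

If it meets one, then $B\cap\Omega=B\cap H$ for an open half--space $H\ni x$. The reflection $\xi\mapsto\xi^*$ in $\partial H$ maps $B\setminus\bar H$ into $B\cap H$, and the odd extension $\tilde y$ of $y$ belongs to $H^2(B)$. For $\psi\in C_0^\infty(B)$ the function $\psi^o(\xi):=\psi(\xi)-\psi(\xi^*)$, restricted to $\Omega$, lies in $Y$ and vanishes outside $B$. Thus
\[
\Bigl|\int_B\Delta\tilde y\,\Delta\psi\,d\xi\Bigr|=|(\Delta y,\Delta\psi^o)|\le2\|\psi\|_{L^\infty}|\Delta^2y|(B\cap\Omega).
\]
We may therefore apply Lemma~\ref{ball} after rescaling, whether or not $B$ meets $\partial\Omega$. For $x\in\Omega_\ell$ and $\varrho=\varrho(x)$ this gives
\begin{equation}\label{scaled}
\int_{\Omega\cap B_{\varrho/4}(x)}|\Delta y|\,\omega(y)\,d\xi\le C[\omega]\Bigl(\varrho^{a_1}\|D^2y\|_{L^2(\Omega_{2\ell})}^{1-\sigma}+\varrho^{a_2}|\Delta^2y|(\Omega_{2\ell})^{1-\sigma}\Bigr),
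\end{equation}
where $a_1=d-2+(2-\frac d2)(1-\sigma)$ and $a_2=d-2+(4-d)(1-\sigma)$.

By Vitali's covering lemma there are $x_j\in\Omega_\ell$ such that, with $\varrho_j=\varrho(x_j)$, the balls $B_{\varrho_j/20}(x_j)$ are disjoint and the balls $B_{\varrho_j/4}(x_j)$ cover $\Omega_\ell$. The function $\varrho$ is Lipschitz with constant $\frac12$, and $E$ lies in finitely many affine subspaces of codimension two. Hence
\[
\sum_j\varrho_j^a\le C\int_{B_{2\ell}(x_0)}\varrho(x)^{a-d}\,dx\le C\ell^a\qquad\mbox{for }a>d-2 .
\]
Since $a_1,a_2>d-2$, summing \eqref{scaled} proves \eqref{west}. For \eqref{wglob} take $x_0\in\Omega$ and $\ell=\operatorname{diam}\Omega$, and use $\|y\|_{H^2}\le C\|\Delta y\|\le C\|\Delta y\|_X$.
\end{proof}

\section{Optimality conditions for $(\mathbb P)$}\label{sec:opt}

Let $\bar u$ be stationary. For $u\in L^2(\Omega)$ we always write $y=\mathcal G(u)$, $v=u-\bar u$ and $w=y-\bar y$. Then $-\Delta w+cw=v$ with a bounded function $c\ge0$. The maximum principle and the inequality $(-\Delta y,\phi(y))\ge0$ give
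\begin{equation}\label{basic}
\|w\|_{L^\infty}\le C(\Omega)\|v\|,\qquad\|\Delta y\|^2+\|\phi(y)\|^2\le\|u\|^2 .
\end{equation}
As in \cite{ADH1,ADH2}, we insert $\psi=w$ into \eqref{adj} and find
\begin{equation}\label{ident}
J(u)-J(\bar u)=(\bar p+\alpha\bar u,v)-\int_Kw\,d\bar\mu+\frac12\|w\|^2+\frac\alpha2\|v\|^2-R(u),
\end{equation}
where
\[
R(u):=\int_\Omega\bar p\,r(\bar y,w)\,dx,\qquad r(s,t):=\phi(s+t)-\phi(s)-\phi'(s)t .
\]
If $u$ is feasible, then $(\bar p+\alpha\bar u,v)\ge0$ and $-\int_Kw\,d\bar\mu\ge0$ by \eqref{viu} and \eqref{vimu}. Note also that \eqref{adj} implies $\bar p\in X$.

\subsection{Integrability of the singular term}

The quantity that governs $R(u)$ is
\[
V:=|\bar p|\,\omega_0(\bar y),
\]
which we extend by zero outside $\Omega$. By \eqref{viu}, $\bar u=F(\bar p)$, where $F(s)$ is the projection of $-s/\alpha$ onto $[u_a,u_b]$. In view of \eqref{bounds} we can write
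\begin{equation}\label{beta}
\bar p=-\beta\bar u=\beta\bigl(\Delta\bar y-\phi(\bar y)\bigr),\qquad\alpha\le\beta\le\alpha+\frac{|\bar p|}{\min(-u_a,u_b)},
\end{equation}
with a measurable function $\beta$.

\begin{Proposition}\label{key}
Assume (A) or (B), and let $\bar u$ be stationary with $P:=\|\bar p\|_X\le P_0$. Then $\bar p=0$ a.e.\ on $\{\bar y=0\}$, and for every weight $\omega$
\begin{equation}\label{keyest}
\int_\Omega\beta|\Delta\bar y|\,\omega(\bar y)\,dx\le C[\omega]P^{1-\sigma},\qquad\|V\|_{L^1}\le CP^{1-\sigma}.
\end{equation}
The constant depends only on $\Omega,\phi,\sigma,\alpha,u_a,u_b$ and $P_0$. In particular, $V\in L^1(\Omega)$ for every stationary control.
\end{Proposition}

\begin{proof}
The first assertion follows from \eqref{beta}, because $\Delta\bar y=0$ a.e.\ on $\{\bar y=0\}$.

Lemma~\ref{kato} in the Appendix gives $\|\bar u\|_X\le3P/\alpha$. Hence $\|\bar y\|_{H^2}+\|\bar y\|_{L^\infty}\le CP$ by \eqref{basic}. Under (A) or (B) the function $\phi'$ has locally bounded variation. We continue $\phi$ affinely outside the range of $\bar y$ and apply Lemma~\ref{kato} again to get $\|\phi(\bar y)\|_X\le CP$. Thus $\Delta\bar y=\phi(\bar y)-\bar u\in X$ with $\|\Delta\bar y\|_X\le CP$.

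Consider the measure $dm:=|\Delta\bar y|\,\omega(\bar y)\,dx$. Since $(2-\frac d2)(1-\sigma)>\frac14$, Theorem~\ref{weighted} shows that, for every centre,
\[
m(\Omega_\ell)\le C[\omega]P^{1-\sigma}\ell^{d-2+\frac14},\qquad0<\ell\le\operatorname{diam}\Omega .
\]
The Green function of $\Omega$ satisfies $0\le G(x,\xi)\le C|x-\xi|^{2-d-\frac18}$. Summation over dyadic annuli yields $\int_\Omega G(x,\xi)\,dm(x)\le C[\omega]P^{1-\sigma}$ for all $\xi\in\Omega$. As $|\bar p(x)|\le\int_\Omega G(x,\xi)\,d|\Delta\bar p|(\xi)$ a.e., we infer that $\int_\Omega|\bar p|\,dm\le C[\omega]P^{2-\sigma}$. Together with \eqref{beta} this proves the first inequality in \eqref{keyest}. The second one follows from
\[
V\le\beta|\Delta\bar y|\,\omega_0(\bar y)+C\beta|\bar y|^{1-\sigma},\qquad\|\beta\|_{L^1}\le C.\qedhere
\]
\end{proof}

Under (A) we have, for $0<|s|\le L$ and $|s+t|\le L$,
\begin{equation}\label{rem}
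|\phi'(s+t)-\phi'(s)|\le c_\sigma M_L|s|^{-\sigma}|t|,\qquad|r(s,t)|\le\tfrac12c_\sigma M_L|s|^{-\sigma}t^2 .
\end{equation}
Indeed, the mean of $\omega_0$ between $s$ and $s+t$ is at most $c_\sigma|t|^{-\sigma}\le c_\sigma|s|^{-\sigma}$ if $|t|\ge|s|$. If $|t|<|s|$, it is at most the mean over $(0,|s|)$, which is $|s|^{-\sigma}/(1-\sigma)$. Because $\bar p$ vanishes a.e.\ on $\{\bar y=0\}$, it follows that
\begin{equation}\label{RV}
|R(u)|\le\tfrac12c_\sigma M_L\int_\Omega Vw^2\,dx\qquad\mbox{if }\|y\|_{L^\infty},\|\bar y\|_{L^\infty}\le L .
\end{equation}

\subsection{Conditions involving local averages of $V$}

Let $b_\alpha\ge0$ be the kernel of $(1-\sqrt\alpha\Delta)^{-1}$ on $\mathbb R^d$, and let $k_\alpha:=b_\alpha*b_\alpha$. Then $k_\alpha(x)=\alpha^{-d/4}k_1(\alpha^{-1/4}x)$, where
\[
k_1(x)=\frac{|x|\,\mathrm K_1(|x|)}{4\pi}\quad(d=2),\qquad k_1(x)=\frac{e^{-|x|}}{8\pi}\quad(d=3),
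\]
and $\mathrm K_1$ is the modified Bessel function. The function $k_1$ has integral one, decays exponentially and is bounded by $(2^d\pi)^{-1}$.

\begin{Theorem}\label{explicit}
Assume (A) and let $\bar u$ be stationary. Choose $L$ such that $\|\mathcal G(u)\|_{L^\infty}\le L$ for all feasible $u$ with $J(u)\le J(\bar u)$. The function $k_\alpha*V$ is bounded. If
\begin{equation}\label{crit}
\|k_\alpha*V\|_{L^\infty}\le\frac{1-\sigma}{2^{1+\sigma}M_L},
\end{equation}
then $\bar u$ is a global minimum of $(\mathbb P)$. It is the only one if \eqref{crit} is strict.
\end{Theorem}

Such an $L$ exists by \eqref{basic}. For $\phi_q$ with $\frac52<q<3$ we may take $\sigma=3-q$ and $M_L=(q-1)(q-2)$, so that the right hand side of \eqref{crit} equals $2^{q-4}/(q-1)$.

\begin{proof}
Boundedness follows from $V\in L^1(\Omega)$. Put $f:=w+\sqrt\alpha v$, extended by zero. Since $-\sqrt\alpha\Delta w+(1+\sqrt\alpha c)w=f$ in $\Omega$, the maximum principle gives
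\begin{equation}\label{point}
|w|\le b_\alpha*|f|\quad\mbox{in }\Omega .
\end{equation}
Consider the operator $Sf:=V^{1/2}(b_\alpha*f)$ on $L^2(\mathbb R^d)$, which is bounded because $b_\alpha\in L^2$. For $z\in L^2(\mathbb R^d)$ the symmetry of $k_\alpha$ and Young's inequality give
\begin{align*}
\int|S^*z|^2\,dx&=\iint k_\alpha(x-\xi)V(x)^{\frac12}z(x)V(\xi)^{\frac12}z(\xi)\,dx\,d\xi\\
&\le\iint k_\alpha(x-\xi)V(\xi)z(x)^2\,dx\,d\xi .
\end{align*}
Hence the squared norm of $S$ is at most $\|k_\alpha*V\|_{L^\infty}$. For feasible $u$ with $J(u)\le J(\bar u)$ we deduce from \eqref{RV} and \eqref{point} that
\[
|R(u)|\le2c_\sigma M_L\|k_\alpha*V\|_{L^\infty}\Bigl(\frac12\|w\|^2+\frac\alpha2\|v\|^2\Bigr).
\]
Both assertions now follow from \eqref{ident}.
\end{proof}

\subsection{Conditions involving a bound on $\Delta\bar p$ or on $y_0$}

\begin{Theorem}\label{small}
Assume (A) or (B). There are $\eta,\delta>0$, depending only on $\Omega,\phi,\sigma,\alpha,u_a,u_b$, with the following properties.
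\begin{itemize}
\item[(a)] A stationary control with $|\Delta\bar p|(\Omega)\le\eta$ is the unique global minimum of $(\mathbb P)$.
\item[(b)] If $K=\emptyset$ and $\|y_0\|\le\delta$, then there is exactly one stationary control, and it is the unique global minimum.
\end{itemize}
\end{Theorem}

\begin{proof}
(a) Let $P=\|\bar p\|_X\le1$, and suppose that $u\ne\bar u$ is feasible with $J(u)\le J(\bar u)$. By \eqref{ident} and \eqref{basic},
\[
\frac\alpha2\|v\|^2\le R(u)\le\|\bar p\|\bigl(\|u\|+\|\bar u\|+C\|w\|\bigr)\le C(1+\|v\|).
\]
Hence $\|y\|_{L^\infty},\|\bar y\|_{L^\infty}\le L$, where $L$ depends only on the quantities listed in the theorem. With $\varepsilon:=\|w\|_{L^\infty}>0$ we claim that
\begin{equation}\label{claim}
R(u)\le CP^{1-\sigma}\varepsilon^2 .
\end{equation}
Since $\varepsilon\le C\|v\|$, this contradicts $\frac\alpha2\|v\|^2\le R(u)$ if $P$ is small.

Under (A), \eqref{claim} follows from \eqref{RV} and \eqref{keyest}. Under (B), let $\tau$ be the variation measure of $\phi'$ on $[-L,L]$. As $\phi'$ is monotone on both half--lines, $\tau(I)\le C|I|^{1-\sigma}$ for all intervals $I$. Set $\omega(s):=\varepsilon^{-1}\tau([s-\varepsilon,s+\varepsilon])$. Then
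\[
|r(\bar y,w)|\le\varepsilon^2\omega(\bar y),\qquad\int_I\omega\,ds=\frac1\varepsilon\int_{-\varepsilon}^\varepsilon\tau(I+t)\,dt\le C|I|^{1-\sigma}.
\]
We split the remainder according to \eqref{beta}:
\[
R(u)=\int_\Omega\beta\,\Delta\bar y\;r(\bar y,w)\,dx-\int_\Omega\beta\,\phi(\bar y)\,r(\bar y,w)\,dx .
\]
The first term is at most $CP^{1-\sigma}\varepsilon^2$ by \eqref{keyest}. Where $y\bar y\ge0$, convexity or concavity gives $\phi(\bar y)r(\bar y,w)\ge0$. Elsewhere $|\bar y|\le|w|$, so that
\[
|\phi(\bar y)r(\bar y,w)|\le C|\bar y|\,|w|^{2-\sigma}\le C|\bar y|^{1-\sigma}w^2\le CP^{1-\sigma}\varepsilon^2 .
\]
This proves \eqref{claim}.

(b) Let $\bar u$ be stationary. Then $\bar u=F(\bar p)\in H^1_0(\Omega)$, $\nabla\bar p\cdot\nabla\bar u=-\alpha|\nabla\bar u|^2$ and $\bar p\bar u\le0$. Testing the adjoint equation with $\bar u$ and the state equation with $\bar y$ gives
\begin{equation}\label{energy}
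\alpha\|\nabla\bar u\|^2+\|\nabla\bar y\|^2+\int_\Omega\bigl(\phi'(\bar y)|\bar p\bar u|+\phi(\bar y)\bar y\bigr)dx=(y_0,\bar u).
\end{equation}
Thus $\|\bar u\|\le C\|y_0\|/\alpha$. For $\|y_0\|\le1$, \eqref{basic} and the adjoint equation now give $\|\Delta\bar p\|\le C\|y_0\|$. For small $\delta$, part (a) therefore applies to every stationary control.
\end{proof}

In the absence of constraints, the local form of Theorem~\ref{weighted} also allows large desired states.

\begin{Theorem}\label{large}
Let $\phi=\phi_q$ with $\frac52<q<3$, $K=\emptyset$ and $U_{ad}=L^2(\Omega)$. Put $\kappa:=\frac1{2(q-2)}-\frac d8>0$. There is $c_*=c_*(\Omega,q)>0$ such that $(\mathbb P)$ has exactly one stationary control whenever
\[
\|y_0\|\le c_*\max(\alpha,\alpha^{-\kappa}).
\]
In particular, for each $y_0\in L^2(\Omega)$ uniqueness holds for all $\alpha$ outside a compact subset of $(0,\infty)$.
\end{Theorem}

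\begin{proof}
We show that every stationary $\bar u$ is the unique global minimum. Constants depend only on $\Omega$ and $q$, and we take $c_*\le1$. Let $A:=\|y_0\|$, $\theta:=q-2$ and $\sigma=1-\theta$. We have $\bar p=-\alpha\bar u$ and
\begin{equation}\label{ueq}
\Delta\bar u=\phi'(\bar y)\bar u+\alpha^{-1}(\bar y-y_0),\qquad V\le\alpha\bigl(|\Delta\bar y|\,\omega_0(\bar y)+|\bar y|^{2\theta}\bigr).
\end{equation}
With $\|z\|_*^2:=\|\nabla z\|^2+\int_\Omega|\bar y|^\theta z^2\,dx$, \eqref{energy} implies $2\sqrt\alpha\|\bar u\|_*\|\bar y\|_*\le A\|\bar u\|$. Testing the state equation with $\bar u$ and the equation in \eqref{ueq} with $\bar y$ gives
\[
\|\bar u\|^2\le\|\bar u\|_*\|\bar y\|_*,\qquad\|\bar y\|^2\le A\|\bar y\|+2\alpha\|\bar u\|_*\|\bar y\|_* .
\]
Hence $\sqrt\alpha\|\bar u\|\le A/2$ and $\|\bar y\|\le2A$.

Suppose that $\alpha\le1$. Put
\[
\ell:=\alpha^{1/4},\qquad N:=A\ell^{-d/2},\qquad\varepsilon:=\ell^2N^\theta=(A\alpha^\kappa)^\theta\le c_*^\theta .
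\]
The comparison argument for \eqref{point} gives $|\bar y|\le b_\alpha*|\bar y+\sqrt\alpha\bar u|$, so that $\|\bar y\|_{L^\infty}\le CN$. By \eqref{basic} and \eqref{ueq}, $\|D^2\bar y\|\le CA\ell^{-2}$ and $\|\Delta\bar u\|\le CA\ell^{-4}$. Lemma~\ref{kato}(b) now yields, for every centre,
\[
|\Delta^2\bar y|(\Omega_{2\ell})\le C\ell^{\frac d2}\|\Delta\bar u\|+CN^\theta\bigl(\ell^{\frac d2}\|\Delta\bar y\|+\ell^{d-2}N\bigr)\le C\ell^{d-4}N .
\]
From \eqref{west} and \eqref{ueq} we obtain
\[
\ell^{-d}\int_{\Omega_\ell}V\,dx\le C\ell^4\bigl(\ell^{-2}N^\theta+N^{2\theta}\bigr)\le C\varepsilon .
\]
As $k_1$ decays exponentially, $\|k_\alpha*V\|_{L^\infty}\le C\varepsilon$. Theorem~\ref{explicit} applies if $c_*$ is small.

If $\alpha\ge1$, put $N:=A/\alpha\le c_*$. By \eqref{energy}, \eqref{basic} and \eqref{ueq}, $\|\bar u\|+\|\bar y\|_{H^2}+\|\Delta\bar u\|\le CN$. Lemma~\ref{kato} gives $\|\Delta\bar y\|_X\le CN$, and \eqref{wglob} gives $\|V\|_{L^1}\le C\alpha N^\theta$. Thus $|R(u)|\le Cc_*^\theta\alpha\|v\|^2$ for all $u$, and the claim follows from \eqref{ident}.
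\end{proof}

\subsection{Conditions involving the second variation}

Assume (A). Define $W:=\bar p\,\phi''(\bar y)$ on $\{\bar y\ne0\}$ and $W:=0$ elsewhere. By Proposition~\ref{key}, $W\in L^1(\Omega)$. Let $z_v\in Y$ solve $-\Delta z_v+\phi'(\bar y)z_v=v$. Then
\[
Q(v):=\int_\Omega(1-W)z_v^2\,dx+\alpha\|v\|^2
\]
is a continuous quadratic form on $L^2(\Omega)$. The critical cone $\mathcal C$ consists of all $v\in L^2(\Omega)$ with
\begin{gather*}
v\ge0\mbox{ a.e.\ on }\{\bar u=u_a\},\quad v\le0\mbox{ a.e.\ on }\{\bar u=u_b\},\quad(\bar p+\alpha\bar u,v)=0,\\
z_v\ge0\mbox{ on }K\cap\{\bar y=y_a\},\quad z_v\le0\mbox{ on }K\cap\{\bar y=y_b\},\quad\int_Kz_v\,d\bar\mu=0 .
\end{gather*}

\begin{Theorem}\label{second}
Assume (A) and let $\bar u$ be any stationary control.
\begin{itemize}
\item[(a)] As $v\to0$ in $L^2(\Omega)$,
\[
J(\bar u+v)+\int_K\bigl(\mathcal G(\bar u+v)-\bar y\bigr)d\bar\mu=J(\bar u)+(\bar p+\alpha\bar u,v)+\tfrac12Q(v)+o(\|v\|^2).
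\]
\item[(b)] If $Q>0$ on $\mathcal C\setminus\{0\}$, then there are $\gamma,\rho>0$ such that
\begin{equation}\label{growth}
J(u)\ge J(\bar u)+\gamma\|u-\bar u\|^2\quad\mbox{for all feasible }u\mbox{ with }\|u-\bar u\|\le\rho .
\end{equation}
\item[(c)] Let $K=\emptyset$. If $\bar u$ is a local minimum, then $Q\ge0$ on $\mathcal C$. If \eqref{growth} holds, then $Q>0$ on $\mathcal C\setminus\{0\}$.
\end{itemize}
\end{Theorem}

\begin{proof}
(a) For $s\ne0$ and $0<\varepsilon\le1$ let
\[
m_\varepsilon(s):=\sup_{0<|t|\le\varepsilon}\bigl|t^{-2}r(s,t)-\tfrac12\phi''(s)\bigr| .
\]
Then $m_\varepsilon(s)\to0$ as $\varepsilon\to0$, and $|\bar p|\,m_\varepsilon(\bar y)\le CV$ on $\{\bar y\ne0\}$ by \eqref{rem}. Proposition~\ref{key} and dominated convergence give
\[
R(u)=\tfrac12\int_\Omega Ww^2\,dx+o(\|w\|_{L^\infty}^2).
\]
Moreover, $(-\Delta+\phi'(\bar y))(w-z_v)=-r(\bar y,w)$, so that $\|w-z_v\|_{L^\infty}=o(\|v\|)$. It remains to insert these relations into \eqref{ident}.

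Given (a), the other assertions follow by the usual arguments, compare \cite{CRT,CT}.

(b) Otherwise there are feasible $u_n=\bar u+t_nv_n$ with $t_n\downarrow0$, $\|v_n\|=1$, $v_n\rightharpoonup v$ and $J(u_n)\le J(\bar u)+o(t_n^2)$. Let $w_n:=\mathcal G(u_n)-\bar y$. Both $z_{v_n}$ and $w_n/t_n$ converge uniformly to $z_v$, and by (a)
\[
t_n(\bar p+\alpha\bar u,v_n)+\Bigl(-\int_Kw_n\,d\bar\mu\Bigr)+\tfrac12t_n^2Q(v_n)\le o(t_n^2).
\]
The first two terms are nonnegative, hence of order $t_n^2$. Together with the feasibility of $u_n$ this gives $v\in\mathcal C$. It also follows that
\[
0\ge\lim_{n\to\infty}Q(v_n)=Q(v)+\alpha(1-\|v\|^2),
\]
which is impossible both for $v=0$ and for $v\ne0$.

(c) Let $v\in\mathcal C$. The function $(\bar p+\alpha\bar u)v$ is nonnegative and has integral zero, so it vanishes a.e. Define $v_n:=0$ where $|v|>n$ or $0<\min(\bar u-u_a,u_b-\bar u)<1/n$, and $v_n:=v$ elsewhere. Then $v_n\to v$ in $L^2(\Omega)$, and $\bar u+tv_n\in U_{ad}$ for small $t>0$. If \eqref{growth} holds with some $\gamma\ge0$, then (a) gives $Q(v_n)\ge2\gamma\|v_n\|^2$. Now let $n\to\infty$.
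\end{proof}

\section{Variational discretization}\label{sec:fem}

Let $K=\emptyset$, and let $X_{h0}\subset H^1_0(\Omega)$ be the space of continuous piecewise linear functions on a quasi--uniform triangulation of mesh size $h$. We integrate the nonlinear term exactly and define $y_h=\mathcal G_h(u)\in X_{h0}$ by
\[
(\nabla y_h,\nabla\psi_h)+(\phi(y_h),\psi_h)=(u,\psi_h)\qquad\forall\,\psi_h\in X_{h0}.
\]
Following \cite{Hin}, the controls are not discretized:
\[
(\mathbb P_h)\qquad\min_{u\in U_{ad}}J_h(u):=\frac12\|\mathcal G_h(u)-y_0\|^2+\frac\alpha2\|u\|^2 .
\]
The Ritz projection $\Pi_h$ onto $X_{h0}$ satisfies the standard estimates
\begin{equation}\label{ritz}
\|z-\Pi_hz\|\le Ch^2\|z\|_{H^2},\qquad\|z-\Pi_hz\|_{L^\infty}\le Ch^{1/2}\|z\|_{H^2},\qquad z\in Y .
\end{equation}
The H\"older exponent of $\phi'$ does not enter the following rate.

\begin{Theorem}\label{fem}
Assume (A) and $K=\emptyset$, and let $\bar u\in U_{ad}$ satisfy \eqref{growth} with $\gamma,\rho>0$. For small $h$, every minimizer $\bar u_h$ of $J_h$ in $\{u\in U_{ad}:\|u-\bar u\|\le\rho\}$ satisfies
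\[
\|\bar u_h-\bar u\|\le C\varepsilon_h,\qquad\varepsilon_h:=h^2+\|\bar y-\Pi_h\bar y\|_{L^\infty}.
\]
If $\bar u$ is in addition the unique global minimum of $(\mathbb P)$, the estimate holds for all global minima of $(\mathbb P_h)$ and small $h$.
\end{Theorem}

\begin{proof}
Let $\|v\|\le\rho$, $y_h=\mathcal G_h(u)$ and $e:=y_h-y$. The states $y$ are bounded uniformly by some $L$. For the moment we continue $\phi$ affinely outside $[-L-1,L+1]$. We have
\[
(\nabla(y_h-\Pi_hy),\nabla\psi_h)=(\phi(y)-\phi(y_h),\psi_h)\qquad\forall\,\psi_h\in X_{h0}.
\]
Taking $\psi_h=y_h-\Pi_hy$ and using monotonicity and \eqref{ritz} gives $\|e\|\le Ch^2$. The same equation says that $y_h-\Pi_hy=\Pi_h(-\Delta)^{-1}(\phi(y)-\phi(y_h))$, whence $\|y_h-\Pi_hy\|_{L^\infty}\le Ch^2$. For small $h$ the modification of $\phi$ is therefore irrelevant. Since $\|w\|_{H^2}\le C\|v\|$, we also obtain
\begin{equation}\label{einf}
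\|e\|_{L^\infty}\le C(\varepsilon_h+h^{1/2}\|v\|).
\end{equation}

Next, $J_h(u)-J(u)=(\bar y-y_0,e)+O(h^2\|v\|+h^4)$. The adjoint equation and the two state equations give
\[
(\bar y-y_0,e)=(u-\phi(y_h),\Pi_h\bar p-\bar p)-\int_\Omega\bar p\,e\int_0^1\bigl(\phi'(\bar y+w+te)-\phi'(\bar y)\bigr)dt\,dx .
\]
The first term differs from the constant $c_h:=(\bar u-\phi(\bar y),\Pi_h\bar p-\bar p)$ by $O(h^2\|v\|+h^4)$. By \eqref{rem} the second one is bounded by $C\|V\|_{L^1}(\|v\|+\|e\|_{L^\infty})\|e\|_{L^\infty}$. Proposition~\ref{key} and \eqref{einf} thus yield
\[
|J_h(u)-J(u)-c_h|\le C\bigl(\varepsilon_h\|v\|+\varepsilon_h^2+h^{1/2}\|v\|^2\bigr).
\]
We apply this to $\bar u$ and to $\bar u_h$. With $v=\bar u_h-\bar u$ and $J_h(\bar u_h)\le J_h(\bar u)$ it follows that
\[
\gamma\|v\|^2\le J(\bar u_h)-J(\bar u)\le C\bigl(\varepsilon_h\|v\|+\varepsilon_h^2+h^{1/2}\|v\|^2\bigr),
\]
which proves the estimate.

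Finally, global minima of $(\mathbb P_h)$ are bounded in $L^2(\Omega)$, and $J_h\to J$ uniformly on bounded sets. As $h\to0$ they form a minimizing family for $(\mathbb P)$. If $\bar u$ is the only global minimum, they converge to it weakly, and then strongly because their norms converge. Hence they eventually lie in the ball of radius $\rho$.
\end{proof}

\begin{Example}
Let $\Omega$ be a rectangle. The function $\Delta\bar y=\phi(\bar y)-\bar u$ is H\"older continuous and vanishes on $\partial\Omega$. Odd reflection and interior Schauder estimates give $\bar y\in C^2(\bar\Omega)$. By \cite{Sch}, $\Pi_h$ is quasi--optimal in $L^\infty$ up to a factor $|\log h|$. Theorem~\ref{fem} then gives $\|\bar u_h-\bar u\|\le Ch^2|\log h|$.
\end{Example}

\section{Counterexamples}\label{sec:ex}

In this section $\phi=\phi_q$ with $2<q<3$ and $K=\emptyset$. After a translation, $\Omega$ contains the closure of a cube $D$ centred at the origin. A control $u\in Y$ with $u_a<u<u_b$ is stationary exactly if $y_0$ equals
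\begin{equation}\label{target}
\mathcal T(u):=\mathcal G(u)+\alpha\bigl(-\Delta u+\phi'(\mathcal G(u))u\bigr),
\end{equation}
and its adjoint state is then $-\alpha u$. Given such a control $\bar u$ and $0\le\psi\in C_0^\infty(D)$, $\psi\ne0$, let $u_t$ be the control with state $\bar y+t\psi$. Then $(u_t-\bar u)/t\to-\Delta\psi+\phi'(\bar y)\psi$ uniformly. In particular $u_t\in U_{ad}$ for small $t>0$, and \eqref{ident} gives
\begin{equation}\label{test}
\frac{J(u_t)-J(\bar u)}{t^2}=\frac12\|\psi\|^2+\frac\alpha2\|-\Delta\psi+\phi'(\bar y)\psi\|^2-\frac{R(u_t)}{t^2}+o(1).
\end{equation}

\begin{Theorem}\label{sharp}
Let $\phi=\phi_q$ with $2<q\le\frac52$, let $K=\emptyset$ and $\alpha>0$, and assume \eqref{bounds}.
\begin{itemize}
\item[(a)] There are $y_0\in C^0(\bar\Omega)$ and stationary controls $\bar u$, with $\|y_0\|_{L^\infty}+\|\bar p\|_{C^2(\bar\Omega)}$ arbitrarily small and $\bar p+\alpha\bar u=0$, such that
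\[
\liminf_{U_{ad}\ni u\to\bar u}\frac{J(u)-J(\bar u)}{\|u-\bar u\|^2}=-\infty .
\]
\item[(b)] For every $\delta>0$ there is $y_0\in C^0(\bar\Omega)$ with $\|y_0\|_{L^\infty}\le\delta$ for which $(\mathbb P)$ has at least two global minima.
\end{itemize}
\end{Theorem}

\begin{proof}
(a) Choose $\zeta\in C_0^\infty(\Omega)$ with $\zeta=x_1$ in $D$. For small $\varepsilon>0$ put
\[
\bar y:=\varepsilon\zeta^2,\qquad\bar u:=-\varepsilon\Delta(\zeta^2)+\varepsilon^{q-1}|\zeta|^{2q-2},\qquad y_0:=\mathcal T(\bar u).
\]
Since $2q-2>2$, we have $\bar u\in C^2(\bar\Omega)$ with compact support, and $\|\bar u\|_{C^2}+\|y_0\|_{L^\infty}\le C\varepsilon$. For small $\varepsilon$ the bounds are inactive and $\bar p=-\alpha\bar u\ge\alpha\varepsilon$ in $D$. As $\phi$ is convex on $[0,\infty)$, we have $r(\bar y,t\psi)\ge0$. Fatou's lemma gives
\[
\liminf_{t\downarrow0}\frac{R(u_t)}{t^2}\ge\frac\alpha2(q-1)(q-2)\varepsilon^{q-1}\int_D|x_1|^{2q-6}\psi^2\,dx .
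\]
The integral is infinite if $\psi(0)>0$, because $2q-6\le-1$. Now use \eqref{test}.

(b) Let $\mathcal B$ be the closed ball of radius $\delta$ in $C^0(\bar\Omega)$. Suppose that for every desired state $z\in\mathcal B$ there is only one global minimum $u_z$. We are free to decrease $\delta$.

Comparison with the zero control gives $\|u_z\|\le C\delta$. The state and the adjoint state are therefore bounded by $C\delta$ in $H^2(\Omega)$. For small $\delta$ the bounds are inactive, so that
\[
u_z\in Y,\qquad\|u_z\|_{H^2}\le C\delta,\qquad\mathcal T(u_z)=z .
\]
In particular $\{u_z:z\in\mathcal B\}$ is relatively compact in $C^0(\bar\Omega)$. If $z_n\to z$, every accumulation point of $(u_{z_n})$ is a global minimum for $z$. By uniqueness, $z\mapsto u_z$ is continuous from $\mathcal B$ to $C^0(\bar\Omega)$.

We split \eqref{target} as $\mathcal T=\mathcal L+\mathcal N$ with
\[
\mathcal Lu:=-\alpha\Delta u+(-\Delta)^{-1}u,\qquad\mathcal N(u):=\alpha\phi'(\mathcal G(u))u-(-\Delta)^{-1}\phi(\mathcal G(u)).
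\]
The operator $\mathcal L$ is injective on $Y$, since $(\mathcal Lu,u)\ge\alpha\|\nabla u\|^2$. The map $\mathcal N$ is continuous on $C^0(\bar\Omega)$, and $\|\mathcal N(u_z)\|_{L^\infty}\le C\delta^{q-1}\le\delta/2$ for small $\delta$. Take $\bar u$ from (a) with $\varepsilon$ so small that $\|\mathcal L\bar u\|_{L^\infty}\le\delta/2$. Then
\[
z\mapsto\mathcal L\bar u+\mathcal N(u_z)
\]
is a continuous map of $\mathcal B$ into itself with relatively compact image. By Schauder's theorem it has a fixed point $z$. Since also $z=\mathcal Lu_z+\mathcal N(u_z)$, we obtain $u_z=\bar u$ and $z=\mathcal T(\bar u)$. Thus $\bar u$ is a global minimum for the desired state $\mathcal T(\bar u)$, which contradicts (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
If $q>\frac52$, then $\phi_q$ satisfies (A) for some $\sigma\in(0,\frac12)$. Theorem~\ref{small} gives (ii) and (iii), and Theorem~\ref{second}(a) gives (iv). If $2<q\le\frac52$, then (ii) and (iv) fail by Theorem~\ref{sharp}(a), and (iii) fails by Theorem~\ref{sharp}(b).
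\end{proof}

The last two examples apply to every $q\in(2,3)$. They show that in Theorem~\ref{small}(a) one can neither use a Lebesgue norm of $\bar p$ nor allow $u_a=0$.

\begin{Example}\label{ex1}
Choose $\zeta\in C_0^\infty(\Omega)$ with $\zeta=1$ in $D$, and a number $a$ with $2<a<\frac2{q-2}$. Let $\bar u$ be the control with state $\bar y:=n^{-a}\zeta^2(2+\sin nx_1)$, and let $y_0:=\mathcal T(\bar u)$. For large $n$ this control is stationary, and $\|\bar p\|_{L^\infty}\le Cn^{2-a}\to0$. Since $\bar y\ge n^{-a}$ in $D$, the quotient \eqref{test} has a limit as $t\downarrow0$. As $n\to\infty$, this limit equals
\[
O(1)+\frac\alpha2(q-1)(q-2)\,n^{2-a(q-2)}\int_D\frac{\sin nx_1}{(2+\sin nx_1)^{3-q}}\,\psi^2\,dx .
\]
The periodic factor has negative mean, so the expression tends to $-\infty$. For large $n$, $\bar u$ is not a local minimum. Hence Theorem~\ref{old} has no analogue of the same form for $2<q<3$.
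\end{Example}

\begin{Example}
Replace \eqref{bounds} by $0=u_a<u_b$. With $\psi$ as above and $\varepsilon>0$, the control $\bar u=0$ is stationary for $y_0=\varepsilon\Delta\psi$, with $\bar p=\varepsilon\psi$. Let $v$ be the characteristic function of $\Omega\setminus D$. Then $z:=(-\Delta)^{-1}v>0$ in $\Omega$, and $\mathcal G(tv)/t\to z$ uniformly. By \eqref{ident},
\[
J(tv)-J(0)=O(t^2)-t^{q-1}\Bigl(\varepsilon\int_D\psi z^{q-1}\,dx+o(1)\Bigr),
\]
which is negative for small $t>0$. Thus $\bar u$ is not a local minimum, however small $\varepsilon$ is.
\end{Example}

\section{Appendix}

The following chain rule is a variant of Kato's inequality, compare \cite{BP}.

\begin{Lemma}\label{kato}
Let $F:\mathbb R\to\mathbb R$ be Lipschitz with $F(0)=0$ and $\Lambda:=\|F'\|_{L^\infty}+\operatorname{Var}(F')<\infty$.
\begin{itemize}
\item[(a)] If $z\in X$, then $F(z)\in X$ and $\|F(z)\|_X\le\Lambda\|z\|_X$.
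\item[(b)] If $z\in Y$, then $|\Delta F(z)|(\Omega_\ell)\le C\Lambda\int_{\Omega_{2\ell}}(|\Delta z|+\ell^{-2}|z|)\,dx$ for every centre and every $\ell>0$.
\end{itemize}
\end{Lemma}

\begin{proof}
We use the following consequence of weak$^*$ compactness. If $z_n\to z$ in $L^2(\Omega)$ and $(z_n)$ is bounded in $X$, then $z\in X$ and $|\Delta z|(O)\le\liminf|\Delta z_n|(O)$ for all open $O\subset\Omega$. After mollifying $F$ and subtracting a constant, we may therefore assume that $F$ is smooth.

Let $z\in Y$. Then $F(z)\in Y$, because $\nabla z\in L^4(\Omega)$. Define $\Psi$ by $\Psi''=|F''|$ and $\Psi(0)=\Psi'(0)=0$. For $0\le\chi\in C^2(\bar\Omega)$, integration by parts gives
\[
\int_\Omega\chi|F''(z)|\,|\nabla z|^2\,dx=\int_\Omega\bigl(\Psi(z)\Delta\chi-\chi\Psi'(z)\Delta z\bigr)dx .
\]
Since $|\Psi'|\le\operatorname{Var}(F')$ and $\Delta F(z)=F'(z)\Delta z+F''(z)|\nabla z|^2$, it follows that
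\[
\int_\Omega\chi|\Delta F(z)|\,dx\le\Lambda\int_\Omega\bigl(\chi|\Delta z|+|z|\,|\Delta\chi|\bigr)dx .
\]
A cut--off function $\chi$ gives (b), and $\chi=1$ gives (a) for $z\in Y$.

For $z\in X$ choose $f_n\in L^2(\Omega)$ with $\|f_n\|_{L^1}\le\|z\|_X$ that converge weakly$^*$ to $\Delta z$ as measures. Let $z_n\in Y$ solve $\Delta z_n=f_n$. The operator $\Delta^{-1}:L^2(\Omega)\to C_0(\Omega)$ is compact, so duality gives $z_n\to z$ in $L^2(\Omega)$. Then $F(z_n)\to F(z)$ in $L^2(\Omega)$, and (a) follows.
\end{proof}

\end{document}
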